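# MIXTURE BOUNDS ARE SUFFICIENT: WHAT DOES ONE CODE FOR MANY TASKS COST?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If every weighted mixture of $q$ prediction tasks can be served by its own $m$-coordinate code, how large must one code be to serve all the tasks? For arbitrary compact linear tasks on a real Hilbert ball, under worst-case squared risk, we prove that $m+52(q-1)\varepsilon^{-3/2}$ continuous coordinates meet every request up to a factor $1+\varepsilon$. One continuous reconstruction serves all tasks. The overhead does not depend on $m$, the source dimension or the operators. Sufficiency of the mixture bounds was previously known for two tasks and, asymptotically, for scalar elliptic families of common order. Our theorem determines the leading-order risk region whenever the mixtures obey a Weyl law, including non-elliptic systems with matrix symbols. We also determine the worst-case overhead for every budget $m\ge1$ and every $q\ge3$: for small fixed $\varepsilon$, its order is $m\log(1+q/m)$. Adaptive linear measurements can need order $qm$ coordinates for the same requests.

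## 1 INTRODUCTION

A shared code must pass an obvious test. If it meets several risk requests, it also meets each weighted average of them, and the best risk for a weighted average is an eigenvalue. The test is easy to state, but it allows a different code for each choice of weights. Does passing it guarantee one code for all tasks?

Anonymous (2026) studied this question for constrained polynomial probabilistic zonotopes (CPPZs) and proved two positive results. For two tasks, the mixture inequalities are exactly sufficient. For more tasks, they are sufficient to leading order when the tasks are mutually comparable scalar elliptic operators of the same order. That proof uses microlocal analysis to make the tasks nearly block diagonal in one decomposition. The same paper shows that exact sufficiency fails for three tasks in the plane. This leaves open whether mixture bounds describe shared compression in general, or only when the tasks nearly commute.

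Our central result is that they describe it in general. Any request passing the mixture test at budget $m$ is met, up to $1+\varepsilon$, with $O(q\varepsilon^{-3/2})$ additional coordinates. This holds at every finite budget, and compactness is the only assumption on the tasks. In particular, the coefficient of $m$ is exactly one.

Two obstacles arise. First, the mixture that suits an input is a fixed point, which need not vary continuously with that input. Second, blending the reconstructions of different mixtures adds their ranks. We choose mixture weights in small increments, each by a strictly concave maximization, and charge every increment to one decreasing positive operator. Concavity gives continuity. Monotonicity places the averaged reconstruction near a single subspace of dimension at most $m$.

Some overhead is unavoidable, and we find its order. It is linear in $q$ for $q\le m$ and grows as $m\log(q/m)$ for much larger $q$.

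## 2 Related Work

Joint attainability has so far required structure. The risk model and the mixture lower bound are those of Anonymous (2026), whose Theorems 4.2 and 5.3 are the closest results. We also adopt its idea of sending an input-dependent allocation inside the message. We use neither its common decomposition nor its matrix-pencil argument. Other recent models of shared representations concern partial task revelation (Katende, 2026) and weighted information-bottleneck objectives (Stiles & Wornell, 2026).

Antipodal lower bounds are not always sharp. Continuous widths and their Borsuk–Ulam bound come from DeVore et al. (1989); see Krieg & Ullrich (2026) for a survey. The resulting Bernstein widths can decay faster than continuous widths (Siegel, 2024). For the norms studied here, the two agree up to $1+\varepsilon$ and a bounded index shift. Our encoder is continuous as a whole, unlike adaptive schemes that choose later measurements discontinuously (Ullrich, 2026).

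Average and worst-input criteria behave differently. Fair PCA serves several trace objectives with one linear projection and few extra dimensions (Samadi et al., 2018; Tantipongpipat et al., 2019). Proposition 5.2 shows that no such linear statement holds for worst-input risk.

The construction combines classical tools. Its update subtracts a parallel sum (Anderson & Duffin, 1969). Charging errors to a shrinking operator is inspired by online low-rank approximation (van der Veen, 1996; Liberty, 2013), and averaging over reweighted rounds follows the primal–dual pattern surveyed by Arora et al. (2012). For many tasks we add a maximal-determinant argument (compare Krieg et al., 2025), Maurey's sampling method (Pisier, 1981), and the passage from nets to continuous codes used by Cohen et al. (2022).

## 3 TASKS, CODES AND MIXTURE BOUNDS

Let $H$ be a real Hilbert space with closed unit ball $B$. The tasks are compact linear maps $T_1,\dots,T_q$ from $H$ to real Hilbert spaces. A code with $n$ coordinates is a continuous map $E:B\to\mathbb R^n$, with risks

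$$\rho_i(E)=\inf_{D_i}\sup_{x\in B}\|T_ix-D_i(Ex)\|^2 .$$

The decoders $D_i$ are arbitrary. The conventions of Anonymous (2026), with source radius $\delta$, multiply all risks by $\delta^2/2$.

A request is a vector $r\in(0,\infty)^q$. The region $\mathcal R_n$ contains the requests for which some code has $\rho_i(E)\le r_i$ for all $i$. The smaller region $\mathcal R_n^{\rm com}$ requires one continuous decoder $D:\mathbb R^n\to H$ with

$$\|T_i(x-DEx)\|^2\le r_i\qquad(x\in B,\ 1\le i\le q).$$

Codes may depend on the tasks and the request. Every transmitted number counts toward $n$.

Let $\Delta_q$ be the probability simplex, and list eigenvalues in decreasing order, padded with zeros. The mixture region is

$$\mathcal M_m=\Big\{r:\ \omega\cdot r\ge\lambda_{m+1}\Big(\sum_i\omega_iT_i^*T_i\Big)\ \ \forall\omega\in\Delta_q\Big\}.$$

If $E(v)=E(-v)$, then $\rho_i(E)\ge\|T_iv\|^2$ for every $i$. For an $m$-coordinate code, Borsuk–Ulam gives such a unit vector in any $(m+1)$-dimensional subspace. Applying this to the leading eigenvectors of a mixture yields the known inclusions

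$$\mathcal R_m^{\rm com}\subseteq\mathcal R_m\subseteq\mathcal M_m. \tag{1}$$

For a fixed request, write

$$A_i=T_i^*T_i/r_i,\qquad A_\nu=\sum_i\nu_iA_i,\qquad A[v]=\langle Av,v\rangle,\qquad N(v)=\max_iA_i[v]^{1/2}.$$

The function $N$ is a seminorm. We call $|\nu|=\sum_i\nu_i$ the mass of $\nu\ge0$. By homogeneity, $r\in\mathcal M_m$ is equivalent to

$$A_\nu\text{ has at most $m$ eigenvalues above $1$ whenever }\nu\ge0,\ |\nu|\le1. \tag{2}$$

Condition (2) survives compression to a subspace. Our goal is $N(x-DEx)^2\le1+\varepsilon$ on $B$.

## 4 MIXTURE BOUNDS DETERMINE SHARED CAPACITY

We give the finite-budget theorem, its mechanism, and its asymptotic consequence. Full proofs are in Appendix A.

### 4.1 THE SUFFICIENCY THEOREM

**Theorem 4.1 (Mixture sufficiency).** *For any $q$ compact linear tasks and integers $m\ge0$, $k\ge1$,*

$$(1+2k^{-2/3})^3\,\mathcal M_m\subseteq\mathcal R^{\rm com}_{m+2(k+2)(q-1)}.$$

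*In particular, for $0<\varepsilon\le1$ and $K=\lfloor52(q-1)\varepsilon^{-3/2}\rfloor$,*

$$(1+\varepsilon)\mathcal M_m\subseteq\mathcal R^{\rm com}_{m+K}\subseteq\mathcal R_{m+K}\subseteq\mathcal M_{m+K}. \tag{3}$$

Thus a single spectral count sizes a shared code. Let $m(r)$ be the largest number of positive eigenvalues of $\sum_i\omega_i(T_i^*T_i-r_iI)$ over $\omega\in\Delta_q$. No code with fewer than $m(r)$ coordinates meets $r$, and some code with $m(r)+K$ coordinates meets $(1+\varepsilon)r$.

### 4.2 THE CONSTRUCTION

**Spending mixture weight in rounds.** Condition (2) provides one unit of mass. We reserve a small part $\beta$ and spend the rest in $k$ equal rounds. Starting from $Z_0=I$, round $t$ chooses $S_t=(1-\beta)A_{\omega_t}/k$ and solves

$$\min_y\ S_t[x-y]+Z_t[y].$$

The minimum is a quadratic form $W_t[x]$, and we set $Z_{t+1}=Z_t-W_t$. The value $W_t[x]$ is concave in $\omega_t$. At a maximizing mixture, it bounds the error of every task, scaled by $(1-\beta)/k$. These values sum to at most $\|x\|^2$, so the average $\bar y$ of the minimizers serves all tasks up to $(1-\beta)^{-1}$.

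**Why the rounds share one subspace.** The same update gives two further inequalities:

$$Z_k[\bar y]\le k^{-2},\qquad Z_k\succeq I-A_\mu\quad\text{with }|\mu|=1-\beta .$$

The first says that $\bar y$ is nearly a null vector of $Z_k$. By (2), the second says that $Z_k$ has at most $m$ eigenvalues below $\beta$. Hence $\bar y$ lies near a space of dimension at most $m$, determined by the chosen weights.

**Removing dependence on operator norms.** Euclidean closeness is insufficient when the tasks have large norms. We spend the reserved mass on further rounds that shrink the remaining discrepancy geometrically. Later rounds merge tasks into groups of doubling size, so together they need at most $2(q-1)$ weights.

**Sending the weights and the vector.** The weights tell the decoder which subspace contains the final approximant. One fixed generic linear map is injective on each of these subspaces. Its value on the approximant completes the message.

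### 4.3 LEADING-ORDER REGIONS WITHOUT ELLIPTICITY

**Corollary 4.2 (Shared capacity).** *Let $a_{m,i}>0$ satisfy $a_{m+1,i}/a_{m,i}\to1$ for each $i$. Suppose that for every $\omega\in\Delta_q$ the limit*

$$h(\omega)=\lim_{m\to\infty}\lambda_{m+1}\Big(\sum_i\omega_iT_i^*T_i/a_{m,i}\Big)$$

*exists and is finite. Put $\mathcal R_\infty=\{r\ge0:\omega\cdot r\ge h(\omega)\ \forall\omega\in\Delta_q\}$. For codes $E_m$ with $m$ coordinates, every finite limit point of $(\rho_i(E_m)/a_{m,i})_i$ lies in $\mathcal R_\infty$. Conversely, each $r\in\mathcal R_\infty$ admits such codes with $\limsup_m\rho_i(E_m)/a_{m,i}\le r_i$ for all $i$, attained through common continuous decoders.*

For example, let the $T_i$ be classical pseudodifferential operators of order $-s<0$, acting on sections of a real Euclidean vector bundle over a closed Riemannian $d$-manifold $X$. Let $t_i$ be their matrix-valued principal symbols and $p=d/(2s)$. The Birman–Solomyak law states that a classical operator $P$ of order $-2s$, with principal symbol $\sigma_P$, has singular values satisfying

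$$j\,s_j(P)^p\longrightarrow \frac1{d(2\pi)^d}\int_{S^*X}\operatorname{tr}|\sigma_P|^p .$$

It needs no ellipticity (Ponge, 2023). Corollary 4.2 therefore applies with $a_{m,i}=m^{-1/p}$ and

$$h(\omega)=\Big[\frac1{d(2\pi)^d}\int_{S^*X}\operatorname{tr}\Big(\sum_i\omega_it_i^*t_i\Big)^p\Big]^{1/p}.$$

The symbols may vanish and need not commute. Restriction to finite codimension leaves $h$ unchanged, so the finite-family Theorem 4.2 of Anonymous (2026) is the scalar elliptic case.

## 5 WHAT MUST SHARING COST?

### 5.1 THE ORDER OF THE OVERHEAD

Let $K_\varepsilon(m,q)$ be the least $K$ such that $(1+\varepsilon)\mathcal M_m\subseteq\mathcal R^{\rm com}_{m+K}$ for every family of $q$ compact tasks. For $q\le2$ it is zero (Anonymous, 2026, Theorem 5.3).

**Theorem 5.1 (Optimal overhead).** *For $m\ge1$, $q\ge3$ and $0<\varepsilon<1/8$,*

$$c\,m\log(1+q/m)\le K_\varepsilon(m,q)\le C_\varepsilon\,m\log(1+q/m).$$

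*Here $c>0$ is absolute and $C_\varepsilon$ depends only on $\varepsilon$. The lower bound also holds with arbitrary separate decoders.*

**Mechanism.** For $q\le m$, the upper bound is Theorem 4.1. For larger $q$, even one weight vector is too expensive to send. After $m$ fixed measurements, however, every task has norm $O(m)$. A mixture can then be replaced, on a given input, by a sample of $O_\varepsilon(m)$ tasks. The resulting approximants form a set of small entropy, which a linear sketch encodes continuously (Appendix B). The lower bound uses rank-one tasks spread over many small blocks (Appendix C).

### 5.2 LINEAR MEASUREMENTS PAY A FACTOR

**Proposition 5.2.** *For all $m,q\ge1$ and $0<\varepsilon<1$, there are $q$ tasks and a request $r\in\mathcal M_m$ such that every deterministic adaptive linear scheme meeting $(1+\varepsilon)r$ uses at least $(1-\varepsilon)qm/2$ queries.*

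This is an instance of the counting bound in Anonymous (2026, Lemma D.4). Measuring the leading $m$ directions of each task always suffices, so its order is optimal. Combined with Theorem 4.1, it shows that for large $m$ continuous coding can save a factor of order $q$ in the budget.

## 6 DISCUSSION AND LIMITATIONS

For linear tasks on a Hilbert ball, a request can be served jointly when it can be served for every mixture, up to a small risk slack and an overhead bounded independently of the budget. Noncommutation carries no leading-order cost.

We do not know whether the factor $\varepsilon^{-3/2}$ is necessary, or whether an overhead depending only on $q$ suffices without slack. Our maps are continuous, but we prove no Lipschitz or finite-precision bounds. The reconstruction may leave the source ball, and we do not treat the nonlinear prescribed-law recovery of Anonymous (2026).

## A MIXTURE SUFFICIENCY: ROUNDS, RANK AND ENCODING

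Assume (2) and fix a tolerance $\tau>0$. By compactness, some finite-rank orthogonal projection $P$ has $N(x-Px)\le\tau$ on $B$. We encode $Px$ using the compressed tasks. At the cost of adding $\tau$ to the final error in $N$, we may therefore assume that $H$ is finite-dimensional.

### A.1 One round

For operators $Z\succ0$, $S\succeq0$ and a vector $u\in H$, define

$$Z^+=Z(Z+S)^{-1}Z,\qquad W=Z-Z^+,\qquad y=Z^{-1}Wu. \tag{4}$$

The operator $W$ is the parallel sum of $Z$ and $S$.

**Lemma A.1 (Round estimates).** *We have $Z^+\succ0$ and*

- *(a) $0\preceq W\preceq S$ and $Z^{-1}WZ^{-1}\preceq(Z^+)^{-1}-Z^{-1}$;*
- *(b) $W[u]=S[u-y]+Z[y]=\min_v\big(S[u-v]+Z[v]\big)$;*
- *(c) $S[u-y]\le\frac14Z[u]$ and $Z^+[y]\le\frac4{27}Z[u]$.*

*Proof.* With $C=Z^{-1/2}SZ^{-1/2}$,

$$Z^+=Z^{1/2}(I+C)^{-1}Z^{1/2},\qquad W=Z^{1/2}C(I+C)^{-1}Z^{1/2},\qquad Z^{1/2}y=C(I+C)^{-1}Z^{1/2}u .$$

Diagonalize $C$ and let $a\ge0$ be an eigenvalue. Both parts of (a) reduce to $0\le a/(1+a)\le a$. For (b), the function $a(1-v)^2+v^2$ has minimum $a/(1+a)$, attained at $v=a/(1+a)$. Part (c) reduces to $a/(1+a)^2\le1/4$ and $a^2/(1+a)^3\le4/27$. □

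**Lemma A.2 (Continuous choice of weights).** *Fix $F_1,\dots,F_l\succeq0$. There is a continuous map $(Z,u)\mapsto\omega\in\Delta_l$ such that round (4) with $S=\sum_j\omega_jF_j$ satisfies*

$$\max_jF_j[u-y]\le S[u-y]+\tau .$$

*Proof.* Let

$$g(\omega)=W[u]=Z[u]-\langle Zu,(Z+S)^{-1}Zu\rangle .$$

By Lemma A.1(b), $g$ is a minimum of affine functions, hence concave. Since $u-y=(Z+S)^{-1}Zu$, differentiation gives $\partial_jg=F_j[u-y]$.

Choose the maximizer of $g(\omega)-\frac\tau2\|\omega\|_2^2$ on $\Delta_l$. It is unique by strict concavity. It is continuous in $(Z,u)$ by uniqueness, joint continuity of the objective and compactness of $\Delta_l$. The derivative toward the $j$th vertex is nonpositive, so

$$F_j[u-y]-\tau\omega_j\le S[u-y]-\tau\|\omega\|_2^2 .$$

The claim follows from $\omega_j\le1$. □

### A.2 The low-rank approximant

Put $\kappa=(27/4)^{1/3}k^{-2/3}$ and $\beta=\kappa/(1+\kappa)$. Fix $x\in B$. Every object below depends continuously on $x$.

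**1. Serve all tasks on average.** Set $Z_0=I$. For $t=0,\dots,k-1$, apply Lemma A.2 to $(Z_t,x)$ with $F_i=(1-\beta)A_i/k$. Call the outputs $Z_{t+1},W_t,y_t$. Lemma A.1(b) gives

$$\frac{1-\beta}kN(x-y_t)^2\le W_t[x]+\tau .$$

Moreover, $\sum_tW_t[x]=(I-Z_k)[x]\le1$. By convexity of $N^2$, the average $u_0=k^{-1}\sum_ty_t$ satisfies

$$N(x-u_0)^2\le\frac{1+k\tau}{1-\beta}. \tag{5}$$

**2. Show that the average is nearly null.** For any $v\in H$, Cauchy–Schwarz gives

$$\langle v,ku_0\rangle=\sum_t\langle Z_t^{-1}v,W_tx\rangle\le\Big(\sum_tW_t[Z_t^{-1}v]\Big)^{1/2}\Big(\sum_tW_t[x]\Big)^{1/2}.$$

By Lemma A.1(a), the first sum on the right is at most $\sum_t(Z_{t+1}^{-1}-Z_t^{-1})[v]\le Z_k^{-1}[v]$. The second is at most one. Taking $v=Z_ku_0$ yields $kZ_k[u_0]\le Z_k[u_0]^{1/2}$, so

$$Z_k[u_0]\le k^{-2}. \tag{6}$$

**3. Contract with grouped tasks.** Let $J=\lceil\log_2q\rceil$ and $\gamma_j=\beta3^{-j-1}$. For each $0\le j<J$, fix a partition of the tasks into $\lceil q/2^j\rceil$ groups of size at most $2^j$. Apply Lemma A.2 to $(Z_{k+j},u_j)$ with the group operators $F_G=\gamma_j\sum_{i\in G}A_i$. Let $Z_{k+j+1}$ be the new operator and $u_{j+1}$ the vector $y$ of this round.

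Lemma A.1(c) and (6) give, by induction,

$$Z_{k+j}[u_j]\le(4/27)^jk^{-2}\qquad(0\le j\le J). \tag{7}$$

Every task belongs to a group, so $\gamma_jN(u_j-u_{j+1})^2\le\frac14Z_{k+j}[u_j]+\tau$. Hence

$$N(u_j-u_{j+1})^2\le\frac{3\,(4/9)^j}{4\beta k^2}+\frac\tau{\gamma_j}. \tag{8}$$

**4. Truncate to rank $m$.** Put

$$Z=Z_{k+J},\qquad S_*=\gamma_J\sum_iA_i,\qquad C=Z^{-1/2}S_*Z^{-1/2}.$$

Each round subtracts an operator $W\preceq S$. Therefore $I-Z+S_*\preceq A_\nu$, where $\nu$ collects the weights of all rounds and of $S_*$. Since $q\le2^J$,

$$|\nu|\le1-\beta+\sum_{j=0}^J2^j\gamma_j\le1 .$$

By (2), the operator $S_*-Z\preceq A_\nu-I$ has at most $m$ positive eigenvalues. By congruence, $C$ has at most $m$ eigenvalues above one.

Define the continuous filter

$$\varphi(a)=0\quad(0\le a\le1),\qquad\varphi(a)=1-1/a\quad(a\ge1). \tag{9}$$

It satisfies $a(1-\varphi(a))^2\le1$. Set $\widehat x=Z^{-1/2}\varphi(C)Z^{1/2}u_J$. This vector lies in

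$$V=\operatorname{span}\{v:S_*v=aZv\text{ for some }a>1\},\qquad\dim V\le m .$$

The filter inequality gives $S_*[u_J-\widehat x]\le Z[u_J]$. With (7),

$$N(u_J-\widehat x)^2\le\frac{3\,(4/9)^J}{\beta k^2}. \tag{10}$$

**5. Add the errors.** Combine (5), (8) and (10) by the triangle inequality, using $\frac12\sum_{j<J}(2/3)^j+(2/3)^J\le\frac32$. This gives

$$N(x-\widehat x)\le\frac1{\sqrt{1-\beta}}+\frac{3\sqrt3}{2k\sqrt\beta}+O_{k,q}(\sqrt\tau)=(1+\kappa)^{3/2}+O_{k,q}(\sqrt\tau). \tag{11}$$

The equality uses $3\sqrt3/(2k)=\kappa^{3/2}$.

### A.3 Encoding the approximant

*Proof of Theorem 4.1.* Let $\theta(x)$ list the weights of all $k+J$ rounds. It lies in a product of simplices $\Theta$ of dimension

$$\ell=k(q-1)+\sum_{j<J}\big(\lceil q/2^j\rceil-1\big)\le(k+2)(q-1),$$

because $\lceil q/2^j\rceil-1\le(q-1)/2^j$. We identify $\Theta$ with a subset of $\mathbb R^\ell$.

For every $\theta\in\Theta$, recursion (4) defines $Z(\theta)\succ0$ as a rational function of $\theta$, without reference to $x$. Step 4 then defines a space $V(\theta)$ of dimension at most $m$.

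We need one linear map $L:H\to\mathbb R^{m+\ell}$ that is injective on every $V(\theta)$. For $m=0$ any map works. Otherwise we use standard facts about semialgebraic sets (Bochnak et al., 1998): projections are semialgebraic and do not increase dimension, and a family has dimension at most that of its base plus that of its largest fiber. Thus

$$\Sigma=\{(\theta,v):\theta\in\Theta,\ v\in V(\theta),\ \|v\|=1\}$$

is semialgebraic of dimension at most $\ell+m-1$. For each $(\theta,v)\in\Sigma$, the equation $Lv=0$ has codimension $m+\ell$ in the space of linear maps. The maps annihilating some such $v$ therefore form a set of codimension at least one. Fix $L$ outside it.

Define

$$E(x)=\big(\theta(x),L\widehat x\big)\in\mathbb R^{m+2\ell}.$$

This map is continuous. Its value determines $\widehat x$, since $\widehat x\in V(\theta(x))$. As $B$ is compact, $E:B\to E(B)$ is a quotient map. Hence $\widehat x=D(Ex)$ for a continuous $D$ on $E(B)$, and Tietze's theorem extends $D$ to $\mathbb R^{m+2\ell}$. Unused coordinates are padded with zeros.

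Since $\kappa<2k^{-2/3}$, a sufficiently small $\tau$ absorbs both the last term of (11) and the initial truncation. This proves the first inclusion of the theorem.

For (3), take $k=\lceil(8/\varepsilon)^{3/2}\rceil$. Then $(1+2k^{-2/3})^3\le(1+\varepsilon/4)^3\le1+\varepsilon$ and $2(k+2)\le52\varepsilon^{-3/2}$. The remaining inclusions are (1). □

### A.4 The budget limit

*Proof of Corollary 4.2.* Necessity follows from the antipodal bound behind (1), with weights proportional to $\omega_i/a_{m,i}$.

For sufficiency, extend $h$ homogeneously to all $\nu\ge0$. Fix $r\in\mathcal R_\infty$ and $0<\eta\le1$. Choose a finite set of vectors $\nu$ such that every $\omega\in\Delta_q$ satisfies $\omega\le\nu$ and $|\nu-\omega|\le\eta$ for one of them. Eigenvalues increase with the weights. So for all large $m$, uniformly in $\omega$,

$$\lambda_{m+1}\Big(\sum_i\omega_iT_i^*T_i/a_{m,i}\Big)\le h(\nu)+\eta\le\omega\cdot r+\eta',\qquad\eta'=\eta\big(1+\max_ir_i\big).$$

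Thus $(a_{m,i}(r_i+\eta'))_i\in\mathcal M_m$. Apply (3) with $\varepsilon=\eta$. Its overhead $K$ does not depend on $m$, so $a_{m,i}/a_{m+K,i}\to1$. Every sufficiently large budget therefore has a code with a common continuous decoder and normalized risks at most $(1+\eta)^2(r_i+\eta')$. Let $\eta$ decrease to zero slowly with the budget. □

## B THE UPPER BOUND FOR MANY TASKS

Throughout this appendix, $m\ge1$, condition (2) holds, and $H$ is finite-dimensional by the reduction in Appendix A.

### B.1 Reducing the task norms

**Lemma B.1.** *There is a subspace $V$ of dimension at most $m$ such that $A_i[v]\le11m\|v\|^2$ for all $v\perp V$ and all $i$.*

*Proof.* Assume $\dim H>m$. Choose $\omega\in\Delta_q$ maximizing $\prod_{j\le m+1}\lambda_j(I+A_\omega)$, and call the maximum $\Gamma$. Put $M=I+A_\omega$, and let $V$ be spanned by its leading $m$ eigenvectors. Write $M|_F$ for the compression to a subspace $F$. Since $\lambda_{m+1}(M)\le2$, we have $\det M|_V\ge\Gamma/2$.

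For a unit vector $v\perp V$, let $F=V\oplus\mathbb Rv$. Then $\det M|_F=M[v]\det M|_V$. The eigenvalues of $A_i|_F$ relative to $M|_F$ are nonnegative, and the largest is at least $A_i[v]/M[v]$. With $s=1/(m+1)$, maximality and interlacing give

$$\Gamma\ge\det\big((1-s)M+s(I+A_i)\big)\big|_F\ge(1-s)^ms\,\frac{A_i[v]}{M[v]}\det M|_F\ge\frac{\Gamma A_i[v]}{2e(m+1)} .$$

Finally, $2e(m+1)\le11m$. □

### B.2 One sampled round

**Lemma B.2.** *Suppose $\|A_i\|\le\Lambda$ for all $i$, with $\Lambda\ge1$, and let $0<\alpha\le1$. There are continuous maps $E:B\to\mathbb R^n$, $D:\mathbb R^n\to H$ and $f:B\to H$ such that*

$$N(f(x))\le1,\qquad\|x-DEx-f(x)\|\le\alpha,\qquad n\le C_\alpha\big(m+\Lambda\log(e+q/\Lambda)\big).$$

*Proof.* Put $\sigma=\alpha/6$ and use the filter (9).

**1. Find a mixture for each input.** Fix $x\in B$ and let $f_\omega=x-\varphi(A_\omega)x$. The filter inequality gives $\sum_i\omega_iA_i[f_\omega]\le1$. Put $g_i(\omega)=\max\{A_i[f_\omega]-1,0\}$.

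By Brouwer's theorem, the map $\omega\mapsto(\omega+g)/(1+|g|)$ has a fixed point in $\Delta_q$, and there $g=|g|\omega$. If $g\ne0$, every task in the support of $\omega$ has $A_i[f_\omega]>1$, a contradiction. Hence $N(f_\omega)\le1$ for this $\omega$.

**2. Sample the mixture.** Let $\widehat A$ be the average of $s$ tasks drawn independently from $\omega$. Put $R=(I+A_\omega)^{-1}$ and $\widehat R=(I+\widehat A)^{-1}$. For a fixed $u\in B$, the identity $\widehat R-R=\widehat R(A_\omega-\widehat A)R$ gives

$$\mathbb E\|(\widehat R-R)u\|^2\le\frac1s\sum_i\omega_i\|A_iRu\|^2\le\frac\Lambda sA_\omega[Ru]\le\frac\Lambda s .$$

Since $\widehat R^j-R^j=\sum_{l<j}\widehat R^{j-1-l}(\widehat R-R)R^l$, it follows that $\mathbb E\|(\widehat R^j-R^j)x\|\le j\sqrt{\Lambda/s}$.

The function $t\mapsto\varphi(1/t-1)$ extends continuously to $[0,1]$. Approximate it within $\sigma/3$ by a polynomial depending only on $\sigma$. Then

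$$\mathbb E\|\varphi(\widehat A)x-\varphi(A_\omega)x\|\le2\sigma/3+C_\sigma\sqrt{\Lambda/s}\le\sigma$$

for $s=\lceil C'_\sigma\Lambda\rceil$ with a suitable $C'_\sigma\ge1$. Some sample attains this bound.

**3. Pass to a finite set.** There are at most $\binom{q+s-1}s\le(e(1+q/s))^s$ possible operators $\widehat A$. By (2), each $\varphi(\widehat A)$ has rank at most $m$. The unit ball of its range therefore has a $\sigma$-net of size at most $(3/\sigma)^m$. The union $\mathcal N\subset B$ of these nets satisfies

$$\log(2|\mathcal N|)\le C''_\sigma\big(m+\Lambda\log(e+q/\Lambda)\big).$$

By the first two steps, every $x\in B$ is within $2\sigma$ of some $p+f$ with $p\in\mathcal N$ and $N(f)\le1$.

Cover $B$ by finitely many open $\sigma$-balls centered in $B$. Average the pairs $(p,f)$ of the centers with a subordinate partition of unity. This gives continuous maps $y:B\to\operatorname{conv}\mathcal N$ and $f:B\to H$ with

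$$N(f(x))\le1,\qquad\|x-y(x)-f(x)\|\le3\sigma .$$

**4. Sketch the convex hull.** Apply the lemma of Johnson & Lindenstrauss (1984) to $\mathcal N\cup-\mathcal N$ and polarize. It gives a linear map $G:H\to\mathbb R^n$, with $n\le C\sigma^{-4}\log(2|\mathcal N|)$, such that

$$|\langle Gp,Gp'\rangle-\langle p,p'\rangle|\le\sigma^2\qquad(p,p'\in\mathcal N).$$

Bilinearity extends this bound to $\operatorname{conv}\mathcal N$. On that set, therefore, $\|y-y'\|^2\le\|Gy-Gy'\|^2+4\sigma^2$.

Cover $G(\operatorname{conv}\mathcal N)$ by finitely many open $\sigma$-balls with centers $Gy_l$, where $y_l\in\operatorname{conv}\mathcal N$. Define $D$ by averaging the $y_l$ with a subordinate partition of unity, and extend it by Tietze's theorem. Then $\|DGy-y\|\le\sqrt5\,\sigma$ on $\operatorname{conv}\mathcal N$. The code $E(x)=Gy(x)$ has total error at most $6\sigma=\alpha$. □

### B.3 Removing the Euclidean remainder

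*Proof of the upper bound in Theorem 5.1.* For $q\le m$, use (3) and $m\log(1+q/m)\ge q\log2$.

Let $q>m$. Send the component of the input in the subspace $V$ of Lemma B.1. On $V^\perp$ the compressed tasks have norm at most $11m$; we work there from now on. Put

$$\alpha=\varepsilon/24,\qquad L=\lceil q/m\rceil,\qquad J=\big\lceil\tfrac12\log_2\min\{11m,L\}\big\rceil .$$

*Rounds.* Lemma B.2 writes the input as a decoded vector plus $f_0+z_1$, with $N(f_0)\le1$ and $\|z_1\|\le\alpha$. For $j=1,\dots,J$, apply the lemma again, with accuracy $1/2$, to the input $z_j/(\alpha2^{1-j})$ and the tasks $2^{-j}A_i$. These tasks satisfy (2) and have norm at most $\Lambda_j=11m2^{-j}$, which is at least one. After rescaling, $z_j$ is a decoded vector plus $f_j+z_{j+1}$, where

$$N(f_j)\le2\alpha\,2^{-j/2},\qquad\|z_{j+1}\|\le\alpha2^{-j}.$$

All remainders are continuous in the input, and $\sum_{j\ge1}N(f_j)\le5\alpha$.

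*Last remainder.* If $11m\le L$, then $N(z_{J+1})\le\sqrt{11m}\,\alpha2^{-J}\le\alpha$, and we discard it. Otherwise split the tasks into at most $m$ groups of size at most $L$. The operators $L^{-1}\sum_{i\in G}A_i$ satisfy (2). Applied to them with slack one, Theorem 4.1 encodes $z_{J+1}$ with at most $53m$ coordinates. The residual has $N^2\le2L\alpha^24^{-J}\le2\alpha^2$.

*Error and budget.* The decoder adds all decoded vectors. Allowing $\alpha$ for the finite-dimensional reduction, the total error in $N$ is at most $1+8\alpha$, and $(1+8\alpha)^2\le1+\varepsilon$. The number of coordinates is at most

$$C_\varepsilon m\log(e+q/m)+C\sum_{j=1}^J\Big(m+m2^{-j}\log(e+2^jq/m)\Big)+54m .$$

Since $q>m$ and $J=O(\log(1+q/m))$, this is $O_\varepsilon(m\log(1+q/m))$. □

## C LOWER BOUNDS

*Proof of the lower bound in Theorem 5.1.* For $d\ge2$, choose a set $U_d$ of unit vectors in $\mathbb R^d$ with

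$$\max_{a\in U_d}\langle a,v\rangle^2\ge\tfrac34\|v\|^2\qquad(v\in\mathbb R^d).$$

A $1/2$-net of the sphere does this with $|U_d|\le5^d$, since $(7/8)^2>3/4$. For $d=2$ we use three directions at $60^\circ$, as in the planar example of Anonymous (2026, Appendix D.6).

*The family.* Let $1\le b\le b_0=\lceil m/2\rceil$ satisfy $b|U_d|\le q$, and put $t=\lceil3b/2\rceil\le m+1$. On $H=\mathbb R^{m+1-t}\oplus(\mathbb R^d)^b$, define tasks by

$$A_{l,a}[v]=2\|v_0\|^2+t\langle a,v_l\rangle^2\qquad(1\le l\le b,\ a\in U_d).$$

Repeat tasks to obtain exactly $q$, and set every request equal to one.

On the second summand, each mixture has trace at most $t$, hence at most $t-1$ eigenvalues above one. The first summand contributes at most $m+1-t$ more. Thus (2) holds.

For a unit vector $v$, some block has $\|v_l\|^2\ge(1-\|v_0\|^2)/b$. Therefore

$$N(v)^2\ge2\|v_0\|^2+\frac{3t}{4b}\big(1-\|v_0\|^2\big)\ge\frac98 .$$

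Any code with fewer than $\dim H$ coordinates identifies two antipodes, so one of its risks is at least $9/8>1+\varepsilon$. The overhead is consequently at least

$$\dim H-m=bd+1-t\ge b(d-3/2)\ge bd/4 .$$

*The parameters.* If $q\ge25b_0$, take $b=b_0$ and $d=\lfloor\log_5(q/b_0)\rfloor$. Then $b\ge m/2$ and $d\ge\frac14\log_5(1+q/m)$. If $q<25b_0$, take $d=2$ and $b=\min\{b_0,\lfloor q/3\rfloor\}$. Then $b\ge q/25\ge\frac1{25}m\log(1+q/m)$. Both cases give the stated bound. □

*Proof of Proposition 5.2.* Let $H=(\mathbb R^m)^q$, with block projections $P_i$. Take $T_i=\sqrt2P_i$ and $r_i=1$. At most one mixture weight exceeds $1/2$, so (2) holds.

Run a scheme with at most $n$ queries on the zero input. Let $Q$ project onto the common kernel of the queried functionals. Every input in this kernel produces the same answers. Meeting $(1+\varepsilon)r$ thus forces $\|P_iQ\|^2\le(1+\varepsilon)/2$ for all $i$. Hence

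$$qm-n\le\operatorname{tr}Q=\sum_i\operatorname{tr}(P_iQP_i)\le qm(1+\varepsilon)/2 ,$$

which gives $n\ge(1-\varepsilon)qm/2$. □
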